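\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\rk}{\operatorname{rk}_+}
\newcommand{\ag}{\operatorname{ag}}

\begin{document}
\title{Smaller Than Any Flow Network: Exact Linear Programs with $O(M\sqrt{\log M})$ Variables for Quadratic Optimal Transport on Uniform Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how small an exact linear programming model of optimal transport (OT) can be, for histograms on a uniform planar grid with $M$ bins and the squared Euclidean cost. The HOT algorithm of Zhang, Gu, Yuan, and Sun uses a flow model with $2M^{1.5}$ variables on a square grid. We prove that every exact minimum-cost flow model, with or without capacities, has $\Omega(M\log M)$ arcs. We then show that general linear programs break this bound: there is an exact model in standard form with $O(M\sqrt{\log M})$ variables. The main tool is a linear code that does the work of about $\sqrt{\log M}$ layers of a merging network with the variables of a constant number of layers. The construction extends to every fixed dimension and to barycenters supported on the grid. The bound concerns the number of variables. The coefficients are real numbers obtained by a probabilistic argument, and we claim neither sparsity nor a running time.
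\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{omparing} two images in the Kantorovich-Wasserstein (KW) distance means solving a linear programming (LP) problem with one variable for each pair of pixels. For images with $M$ pixels, these $M^2$ variables soon become unmanageable. One therefore looks for a reduced model, that is, a smaller LP with the same optimal value for all inputs. The HOT algorithm of Zhang et al.\ \cite{hot} is built on such a model for the squared Euclidean cost, and the factor $M^{1.5}$ in its time and memory bounds is the number of variables of that model. This paper asks how far that number can be lowered, and whether the smallest model is a network flow problem.

\subsection{Related work and existing challenges}
Two standard techniques produce small LP models: rerouting mass through a sparse network, and relaxing the comparators of a sorting or merging network. Both meet an obstacle at order $M\log M$.

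\textbf{Challenges with the flow approach:} For the $L_1$ ground distance, Ling and Okada \cite{ling} gave an exact flow model with $O(M)$ arcs. For the squared Euclidean cost on an $m\times n$ grid, Auricchio et al.\ \cite{auricchio} moved mass along one axis at a time and obtained $m^2n+mn^2$ arcs. To our knowledge, this is the smallest exact model in the published literature. It underlies both HOT and the recent exact algorithm of Jacobs and Phillips \cite{jacobs}. We will see that any flow model must contain disjoint paths for every translation of the grid. By an argument in the style of Pippenger and Valiant \cite{pv}, this forces $\Omega(M\log M)$ arcs. Separations between uncapacitated flow formulations and general LPs, for other polytopes and a different notion of flow formulation, were proved by Fiorini and Pashkovich \cite{fp}.

\textbf{Challenges with the comparator approach:} Goemans \cite{goemans} turned sorting networks into LP descriptions of the permutahedron with $O(n\log n)$ inequalities, and proved that no LP does asymptotically better. This is relevant because OT on a line amounts to merging two cumulative distribution functions. However, a network that merges two lists of length $n$ needs $\Omega(n\log n)$ comparators, by a theorem of Floyd \cite[Section 5.3.4]{knuth}. A construction that spends a variable on each comparator cannot go below this order. Table~\ref{tab} summarizes the bounds.

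\begin{table}[ht]
\centering
\caption{Sizes of exact models for the squared Euclidean cost on a uniform square grid with $M$ bins.}
\label{tab}
\begin{tabular}{lll}
\toprule
Model & Type & Number of variables\\
\midrule
Original OT model & flow & $M^2$\\
Reduced model \cite{auricchio,hot,jacobs} & flow & $2M^{1.5}$\\
Every flow model (Proposition~\ref{prop:flow}) & flow & $\Omega(M\log M)$\\
\textbf{Theorem~\ref{thm}} & general LP & $O(M\sqrt{\log M})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
In a flow network or a comparator network, each variable carries a single quantity. A variable of a general LP can carry a linear combination of many quantities, and we use this freedom to let different routes share variables. The main contributions are the following.
\begin{enumerate}
\item We construct an exact LP model with $O(M\sqrt{\log M})$ variables for the squared Euclidean cost on a uniform grid of any fixed dimension.
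\item We prove that every exact flow model on a uniform planar grid has at least $\frac18(M-1)\log(M-1)$ arcs. Hence flow models are larger than the best LP model by a factor $\Omega(\sqrt{\log M})$.
\item We design a coded switch that handles any permutation of $R$ blocks of $E$ numbers with $O(RE)$ variables, for a block length $E=2^{O(\log^2R)}$. This is the source of the saving.
\end{enumerate}
We also observe that on certain non-uniform grids the model used by HOT has optimal order among uncapacitated flow models.

Section~\ref{sec:kw} defines the models, proves the lower bounds, and reduces the upper bound to a matrix factorization. Section~\ref{sec:main} constructs the factorization, and Section~\ref{sec:end} concludes. Two routine probabilistic facts are proved in the Appendix.

\textbf{Notation.} We write $[n]=\{0,\dots,n-1\}$, and $\log$ has base $2$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\delta_i$ is a standard basis vector. We put $x^\pm=\max\{\pm x,0\}$, and $|H|$ is the entrywise absolute value of a matrix or vector $H$. The nonnegative rank $\rk S$ is the least number of nonnegative rank-one matrices with sum $S$. An \emph{interval} of $\Z_N$ is a set of cyclically consecutive elements, possibly empty. The \emph{endpoints} of a nonempty proper interval are its first and last elements. Distances in $\Z_N$ are cyclic.

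\section{Exact models for Kantorovich-Wasserstein distances}\label{sec:kw}
This section fixes the two classes of models, bounds the size of flow models from below, and identifies a matrix whose nonnegative rank bounds the size of LP models from above.

\subsection{LP models and flow models}
Let $\cI=[m]\times[n]$ with $m,n\ge2$, and let $M=mn$. A histogram is a probability vector on $\cI$. As in \cite{hot}, the KW distance between histograms $\mu$ and $\nu$ is
\[
W(\mu,\nu)=\min\Big\{\sum_{p,q\in\cI}\|p-q\|^2\pi_{pq}\ :\ \pi\ge0\text{ has marginals }\mu,\nu\Big\}.
\]
An \emph{exact LP model of size $s$} consists of a real matrix $A$, a vector $c$, and an affine map $\mathsf b$, all depending only on the grid, such that
\begin{equation}\label{eq:lp}
W(\mu,\nu)=\min\{\langle c,x\rangle\ :\ Ax=\mathsf b(\mu,\nu),\ x\in\R^s_+\}\qquad\text{for all histograms }\mu,\nu .
\end{equation}
After redundant equations are deleted, at most $s$ remain. Every such model has $s\ge M-1$. Indeed, fix the uniform histogram $\nu$. Since $W(\mu,\nu)=0$ only for $\mu=\nu$, the affine map $\mu\mapsto\mathsf b(\mu,\nu)$ is injective on histograms, and its image lies in the range of $A$.

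An \emph{exact flow model} is a directed graph with real arc costs, arc capacities in $[0,\infty]$, and fixed supplies at the nodes. It has distinct source nodes $s_p$ and distinct sink nodes $t_p$ for $p\in\cI$, and a source may also be a sink. We require that, after supplies $\mu_p$ are added at $s_p$ and demands $\nu_p$ at $t_p$, the minimum cost of a nonnegative flow is $W(\mu,\nu)$ for all histograms. Its variables are the flows on the arcs.

\subsection{Lower bounds for flow models}
\begin{proposition}\label{prop:flow}
Every exact flow model for $\cI$ has at least $\frac18(M-1)\log(M-1)$ arcs.
\end{proposition}
\begin{proof}
For $z\in\Z^2$ let $\cI_z=\{p\in\cI:p+z\in\cI\}$, and call $z$ admissible if $|\cI_z|\ge2$. There are fewer than $4M$ admissible vectors. For each $p\in\cI$, the vector $q-p$ is admissible for all but at most one $q\in\cI$.

Fix an admissible $z$. For $p\in\cI_z$ let $f^p$ be an optimal flow for $(\delta_p,\delta_{p+z})$. The average $\bar f$ of these flows has cost $\|z\|^2$. It is feasible for the uniform histograms $\mu$ on $\cI_z$ and $\nu$ on $\cI_z+z$. Call an arc free if $\bar f$ lies strictly between $0$ and its capacity, and consider the undirected graph of free arcs.

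We claim that $s_p$ and $s_{p'}$ lie in different components for distinct $p,p'\in\cI_z$. Otherwise, we can push a small amount $\pm\epsilon$ along a path between them. This gives feasible flows for $(\mu_\pm,\nu)$, where $\mu_\pm=\mu\pm\epsilon(\delta_p-\delta_{p'})$, with average cost $\|z\|^2$. The average of optimal plans for these two pairs is then a plan for $(\mu,\nu)$ with cost at most $\|z\|^2$ and mean displacement $z$. By strict convexity it moves all mass by $z$. The same then holds for both optimal plans, so $\mu_+=\mu$, a contradiction.

All the flows $f^p$ agree on the arcs that are not free. Thus the net supply of $f^p-f^{p'}$, namely $\delta_{s_p}-\delta_{t_{p+z}}-\delta_{s_{p'}}+\delta_{t_{p'+z}}$, sums to zero on each component. The component of $s_p$ misses $s_{p'}$, so it contains $t_{p+z}$. Choose a simple undirected path $P_{p,p+z}$ from $s_p$ to $t_{p+z}$ in this component. For fixed $z$ these paths are node-disjoint. Hence every node lies on fewer than $4M$ of the chosen paths.

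Let $\ell_{pq}=\sum_{v\in P_{pq}}\log(1+\deg v)$. Consider a random walk from $s_p$ that, at each node, chooses uniformly among stopping and the incident arcs. It follows $P_{pq}$ and then stops with probability $2^{-\ell_{pq}}$. Therefore $\sum_q2^{-\ell_{pq}}\le1$, and Jensen's inequality gives $\sum_q\ell_{pq}\ge(M-1)\log(M-1)$. Summing over $p$, we obtain
\[
M(M-1)\log(M-1)\le4M\sum_v\log(1+\deg v)\le4M\sum_v\deg v .
\]
The last sum is twice the number of arcs.
\end{proof}

The applications in \cite{hot} also use unevenly spaced bins. For such bins, the order of the reduced model cannot always be improved by an uncapacitated network.

\begin{proposition}
Place the bins at $(\xi_i,j)$ for $i\in[m]$, $j\in[n]$, where $\xi_0,\dots,\xi_{m-1}\in(0,1)$ are algebraically independent over $\mathbb Q$. Every exact flow model for the squared Euclidean cost on these bins, with infinite capacities and no fixed supplies, has at least $n\binom m2$ arcs.
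\end{proposition}
\begin{proof}
In such a model, a shortest path from $s_p$ to $t_q$ has cost $\|p-q\|^2$. Choose one for each pair $p,q$ with the same second coordinate $j$. Each has cost less than $1$. Paths for different $j$ are node-disjoint, since exchanging their tails at a common node would give two walks of cost at least $1$ each. For fixed $j$, the rational span of the costs of the arcs used contains the $\binom m2$ linearly independent numbers $(\xi_i-\xi_{i'})^2$, $i<i'$.
\end{proof}

\subsection{From a matrix factorization to an LP model}
Call a bijection $\sigma:\Z_N\to\{1,\dots,N\}$ \emph{unimodal} if every set $\{\sigma\le j\}$ is an interval. Define a nonnegative matrix, with rows indexed by the intervals $J\ne\Z_N$ and columns by the unimodal bijections, by
\begin{equation}\label{eq:S}
S_N(J,\sigma)=\sum_{t\in J}\sigma(t)-\binom{|J|+1}2 .
\end{equation}
It is a submatrix of the slack matrix of the permutahedron. The next proposition adapts the factorization argument of Yannakakis \cite{yann}.

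\begin{proposition}\label{prop:lift}
Let $n_1,\dots,n_d\ge2$ and $N_l\ge2n_l$. The grid $[n_1]\times\dots\times[n_d]$ with $M$ bins and the squared Euclidean cost has an exact LP model of size
\[
(d-1)M+\sum_{l=1}^d\frac M{n_l}\,(1+\rk S_{N_l}).
\]
\end{proposition}
\begin{proof}
We first treat a line $[n]$, with $N\ge2n$. For $\mu,\nu\in\R^n_+$ let $w(\mu,\nu)$ be the optimal transport cost, which is $+\infty$ if the masses differ. For $i,j\in[n]$ put $J_{ij}=\{-i,\dots,j-1\}\subset\Z_N$, an interval of size $i+j$. Since $-(i+j)^2=(i-j)^2-2i^2-2j^2$, there are vectors $\varphi_\sigma,\psi_\sigma\in\R^n$ with
\[
2S_N(J_{ij},\sigma)=(i-j)^2-\varphi_\sigma(i)-\psi_\sigma(j).
\]
Write the left side as $\langle\alpha_{ij},\beta_\sigma\rangle$ with nonnegative vectors of length $\rk S_N$. Let $\mathcal L$ be the linear span of the vectors $(\delta_i,\delta_j,(i-j)^2,\alpha_{ij})$. We claim that
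\begin{equation}\label{eq:line}
w(\mu,\nu)=\min\{\theta\ :\ (\mu,\nu,\theta,x)\in\mathcal L,\ \theta\ge0,\ x\ge0\}.
\end{equation}
If the masses differ, the right side is infeasible. Otherwise, every plan gives a feasible point whose $\theta$ is the cost of the plan. For the converse, take the north-west corner plan. Its support is monotone in $i$ and $j$, so the corresponding intervals $J_{ij}$ are nested. They are therefore sublevel sets of a single unimodal $\sigma$, and $S_N(J_{ij},\sigma)=0$ on the support. This plan thus costs $\langle\varphi_\sigma,\mu\rangle+\langle\psi_\sigma,\nu\rangle$. By linearity, every feasible point satisfies
\[
\theta=\langle\varphi_\sigma,\mu\rangle+\langle\psi_\sigma,\nu\rangle+\langle\beta_\sigma,x\rangle\ge w(\mu,\nu),
\]
which proves \eqref{eq:line}.

On the grid we use the decomposition of Auricchio et al.\ \cite{auricchio}:
\begin{equation}\label{eq:axes}
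W(\mu,\nu)=\min_{\rho^1,\dots,\rho^{d-1}\ge0}\ \sum_{l=1}^d\ \sum_{L}w(\rho^{l-1}|_L,\rho^l|_L),\qquad\rho^0=\mu,\quad\rho^d=\nu,
\end{equation}
where $L$ runs over the grid lines in direction $l$. Indeed, a plan yields histograms $\rho^l$ when the coordinates are changed one at a time. Conversely, composing plans along the lines gives a plan with the same total cost, because each coordinate changes in only one step. Substituting \eqref{eq:line} for each term of \eqref{eq:axes} gives a model of the form \eqref{eq:lp} and of the stated size.
\end{proof}

\section{An exact LP model with $O(M\sqrt{\log M})$ variables}\label{sec:main}
In this section we prove that $\rk S_N=O(N\sqrt{\log N})$ when $N$ is a power of two. We first construct the coded switch. We then use it to reduce $S_N$ to $R$ copies of $S_{N/R}$ with $O(N)$ additional terms, where $\log R$ is of order $\sqrt{\log N}$. Throughout, $r\ge1$ is an integer and
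\begin{equation}\label{eq:par}
R=2^r,\qquad k=r+16,\qquad E=2^{k^2-2}\ \ge\ 2^{254}R^{32}.
\end{equation}

\subsection{A coded switch}
Suppose that $R$ senders hold vectors $\lambda_a\in\R^E$, and that each of $R$ receivers $b$ is matched to a sender $h(b)$. We want one vector $\beta$ from which every difference $\lambda_a-\lambda_{h(b)}$ can be read linearly, without knowing $h$. Moreover, a matched pair must read only zero entries. Storing all the differences achieves this with $R^2E$ entries. We show that $O(RE)$ entries suffice.

\begin{proposition}\label{prop:switch}
There are a set $\mathcal S$ with $|\mathcal S|\le2^{19}RE$ and matrices $H_{ab}\in\R^{E\times\mathcal S}$, $a,b\in[R]$, with the following property. For every permutation $h$ of $[R]$ and all $\lambda_0,\dots,\lambda_{R-1}\in\R^E$, there is $\beta\in\R^{\mathcal S}$ such that for all $a,b$:
\begin{enumerate}
\item[(i)] $H_{ab}\beta=\lambda_a-\lambda_{h(b)}$;
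\item[(ii)] $|H_{ab}|\,|\beta|=0$ if $a=h(b)$;
\item[(iii)] every entry of $|H_{ab}|\,|\beta|$ is at most $E^2\max_{a'}\|\lambda_{a'}\|_\infty$.
\end{enumerate}
\end{proposition}

In the proof, all senders and receivers add their data into one array. Each pair reads a part of the array on which the data of the others span a small subspace. This is the principle of interference alignment \cite{cj}. Reading a whole block at constant cost per symbol is also the aim of amortized locally decodable codes \cite{bz}, which have no counterpart of (ii). We need the following two facts, proved in the Appendix. The first gives a weak design in the sense of Raz, Reingold, and Vadhan \cite{rrv}. The second is a standard subspace embedding.

\begin{proposition}\label{prop:random}
(a) For a set $\mathcal V$ of size $2R$, there are words $\eta_v\in[k]^k$, $v\in\mathcal V$, such that
\[
\sum_{v'\ne v}4^{\ag(v,v')}\le162R\qquad\text{for every }v,
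\]
where $\ag(v,v')$ is the number of positions at which $\eta_v$ and $\eta_{v'}$ agree.

(b) Given fewer than $\frac12\exp(E/30)$ subspaces of $\R^{4E}$, each of dimension at most $E/100$, there is an orthogonal matrix $[O_0,O_1,O_2,O_3]$ with blocks of $E$ columns such that $\|O_i^\top y\|\ge\|y\|/4$ for $i=1,2$ and every $y$ in any of the subspaces.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Let $\mathcal V$ be the disjoint union of the senders and the receivers. A \emph{pair} $e=\{a,b\}$ consists of a sender $a$ and a receiver $b$. A permutation $h$ defines the perfect matching $\Gamma_h$ of the pairs $\{h(b),b\}$.

\emph{Step 1: the substitutions.} Take the words of Proposition~\ref{prop:random}(a). Let $U=\F_2^{k\times k}$, so that $|U|=4E$. For $v\in\mathcal V$ define an injective linear map $B_v:\F_2^k\to U$ as follows: the matrix $B_vz$ has the entry $z_l$ in position $(l,\eta_v(l))$ for each $l$, and zeros elsewhere. For a pair $e=\{a,b\}$ define $L_e:U\to\F_2^k$ by
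\[
(L_eu)_l=\sum_{j\notin\{\eta_a(l),\eta_b(l)\}}u_{lj}.
\]
Then $L_eB_v$ is diagonal, and its $l$-th diagonal entry is $1$ exactly when $\eta_v(l)\notin\{\eta_a(l),\eta_b(l)\}$. Put $g_{v,e}=I+B_vL_e:U\to U$, and let $T_{v,e}$ be the operator $f\mapsto f\circ g_{v,e}$ on $\R^U$.

If $v\in e$, then $L_eB_v=0$. For pairs $e,e'$ containing $v$ we therefore have $g_{v,e}g_{v,e'}=I+B_vL_e+B_vL_{e'}$. So, for fixed $v$, the matrices $T_{v,e}$ with $e\ni v$ are commuting permutation matrices with square $I$. They are symmetric and have a common orthonormal eigenbasis $\Phi_v$. We write $T_{v,e}\phi=\varepsilon_{v,e}(\phi)\phi$ with $\varepsilon_{v,e}(\phi)=\pm1$.

If $v\notin e$, then $g_{v,e}B_vz=0$ whenever $z$ is supported on positions where $\eta_v$ differs from both $\eta_a$ and $\eta_b$. The rank of $T_{v,e}$ is the cardinality of the image of $g_{v,e}$. Hence
\begin{equation}\label{eq:rank}
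\operatorname{rank}T_{v,e}\le4E\cdot2^{-k+\ag(v,a)+\ag(v,b)}\le2E\cdot2^{-k}\big(4^{\ag(v,a)}+4^{\ag(v,b)}\big).
\end{equation}

\emph{Step 2: the small subspaces.} For a pair $e$, let $Y_e$ be the sum of the ranges of $T_{v,e}$ over $v\notin e$. For a permutation $h$ and $e\in\Gamma_h$, let $Z_{e,h}$ be the sum of the row spaces of $T_{v,e'}T_{v,e}$ over $v\in e$ and $e'\in\Gamma_h\setminus\{e\}$. The pairs of $\Gamma_h$ are disjoint, so \eqref{eq:rank} and Proposition~\ref{prop:random}(a) bound the dimensions of both spaces by
\[
2E\cdot2^{-k}\cdot2\cdot162R=648\cdot2^{-16}E\le E/100 .
\]
There are at most $R^2+R\cdot R!$ such spaces, which is less than $\frac12\exp(E/30)$ by \eqref{eq:par}. Apply Proposition~\ref{prop:random}(b) to them.

For each $e$ there is then a matrix $\Theta_e$ of norm at most $4$ with $\Theta_eO_2^\top y=y$ for all $y\in Y_e$. The matrix $K_e=O_0^\top(I-\Theta_eO_2^\top)$ satisfies
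\begin{equation}\label{eq:K}
K_eO_0=I,\qquad K_eO_1=0,\qquad K_eY_e=\{0\},\qquad\|K_e\|\le5 .
\end{equation}

\emph{Step 3: the matrices.} Let $\mathcal S$ consist of the indices $(z,u)\in\F_2^k\times U$ and the indices $(v,\phi,\varepsilon)$ with $v\in\mathcal V$, $\phi\in\Phi_v$, and $\varepsilon=\pm1$. Then $|\mathcal S|=(2^k+4R)\,4E\le2^{19}RE$. For $e=\{a,b\}$ define $\Psi_e:\R^{\mathcal S}\to\R^U$ by
\begin{equation}\label{eq:Psi}
\Psi_e\beta=\sum_{u\in U}\beta(L_eu,u)\,\delta_u+\sum_{v\in e}\sum_{\phi\in\Phi_v}\beta\big(v,\phi,\varepsilon_{v,e}(\phi)\big)\,\phi ,
\end{equation}
and put $H_{ab}=K_e\Psi_e$. These matrices depend neither on $h$ nor on the vectors $\lambda_a$.

\emph{Step 4: the vector $\beta$.} Let $h$ and the $\lambda_a$ be given, and let $e=\{a,b\}\in\Gamma_h$. Since $\|O_1^\top y\|\ge\|y\|/4$ on $Z_{e,h}$, the map $O_1$ followed by orthogonal projection onto $Z_{e,h}$ has a right inverse of norm at most $4$. So there is $\gamma_a$ with $\|\gamma_a\|\le4\|\lambda_a\|$ such that
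\[
x_a:=O_0\lambda_a+O_1\gamma_a\ \perp\ Z_{e,h}.
\]
For the receiver of $e$ put $x_b=-x_a$, and for both $v\in e$ put $f_v=T_{v,e}x_v$. By the definition of $Z_{e,h}$, for every $v\in\mathcal V$ and $e'\in\Gamma_h$ we have
\begin{equation}\label{eq:silent}
T_{v,e'}f_v=\begin{cases}x_v,&v\in e',\\0,&v\notin e'.\end{cases}
\end{equation}
Define
\[
\beta(z,u)=\sum_{v\in\mathcal V}f_v(u+B_vz),\qquad\beta(v,\phi,\varepsilon)=\langle\phi,x_v-\varepsilon f_v\rangle .
\]

\emph{Step 5: verification.} For an arbitrary pair $e=\{a,b\}$, the entries read in \eqref{eq:Psi} are
\begin{equation}\label{eq:read}
\beta(L_eu,u)=\sum_{v\in\mathcal V}(T_{v,e}f_v)(u),\qquad\beta\big(v,\phi,\varepsilon_{v,e}(\phi)\big)=\langle\phi,x_v-T_{v,e}f_v\rangle\quad(v\in e).
\end{equation}
Thus $\Psi_e\beta=x_a+x_b+\sum_{v\notin e}T_{v,e}f_v$. The last sum lies in $Y_e$, so \eqref{eq:K} gives (i). If $e\in\Gamma_h$, then \eqref{eq:silent} and $x_a+x_b=0$ show that all the entries in \eqref{eq:read} vanish, which gives (ii). Finally, $H_{ab}$ has at most $12E$ nonzero columns, each of norm at most $5$, and
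\[
\|\beta\|_\infty\le2R\max_v\|x_v\|\le10R\sqrt E\,\max_{a'}\|\lambda_{a'}\|_\infty .
\]
Since $600RE^{3/2}\le E^2$, (iii) follows.
\end{proof}

\subsection{A recursion with linear overhead}
Let $N\ge E^{20}$ be a power of two, and put $D=N/R$. Let $F$ and $G$ be the powers of two with
\[
N^{0.6}\le F<2N^{0.6},\qquad N^{0.9}\le G<2N^{0.9}.
\]
By \eqref{eq:par}, $N\ge2^{5000}$ and $R\le N^{1/640}$. In particular $E\le F$, $2F\le G$, and $4G\le D$. We write each $t\in\Z_N$ as $t=aD+u$, with \emph{block} $a\in[R]$ and \emph{residue} $u\in[D]$.

For a unimodal $\sigma$, let $I_b=\{\sigma\le bD\}$. This interval contains every residue exactly $b$ times. Hence, for $b\in[R]$, the set $I_{b+1}\setminus I_b$ contains exactly one position $\iota_b(u)$ of each residue $u$. Define
\[
\sigma_b(u)=\sigma(\iota_b(u))-bD,\qquad\tau_b(t)=\sigma(t)-\sigma(\iota_b(u))\quad(t=aD+u).
\]
The set $\{\sigma_b\le j\}$ consists of the residues that occur $b+1$ times in the interval $\{\sigma\le bD+j\}$. So $\sigma_b$ is a unimodal bijection on $\Z_D$. The function $\tau_b$ vanishes on $I_{b+1}\setminus I_b$, and
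\begin{equation}\label{eq:sign}
-\tau_b(t)\ge bD+1-\sigma(t)>0\quad(t\in I_b),\qquad\tau_b(t)\ge\sigma(t)-(b+1)D>0\quad(t\notin I_{b+1}).
\end{equation}
The next identity corresponds to the first $r$ layers of Batcher's bitonic merging network \cite{batcher}.

\begin{proposition}\label{prop:split}
Let $J\ne\Z_N$ be an interval and $b=\lfloor|J|/D\rfloor$. Let $J'\ne\Z_D$ be the interval of residues that occur $b+1$ times in $J$. Then
\begin{equation}\label{eq:split}
S_N(J,\sigma)=S_D(J',\sigma_b)+\Delta(J,\sigma),\qquad\Delta(J,\sigma):=\sum_{t\in J}\tau_b(t)^++\sum_{t\notin J}\tau_b(t)^- .
\end{equation}
\end{proposition}
\begin{proof}
Sum the identity $\sigma(t)=\tau_b(t)+\sigma_b(u)+bD$ over $J$, and subtract its sum over $I_b$. This gives
\[
\sum_{t\in J}\sigma(t)-\binom{bD+1}2=\sum_{t\in J}\tau_b(t)-\sum_{t\in I_b}\tau_b(t)+\sum_{u\in J'}\sigma_b(u)+|J'|\,bD .
\]
By \eqref{eq:sign}, $-\sum_{t\in I_b}\tau_b(t)=\sum_t\tau_b(t)^-$, so the first two terms on the right combine to $\Delta(J,\sigma)$. It remains to use $\binom{|J|+1}2=\binom{bD+1}2+|J'|bD+\binom{|J'|+1}2$.
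\end{proof}

Formula \eqref{eq:split} shows that $\rk\Delta\le2RN$, and our aim is to remove the factor $R$. For $1\le b\le R-2$, call $t$ \emph{deep} for $(b,\sigma)$ if the set $\{t-G,\dots,t+G\}$ is contained in $I_b$ or is disjoint from $I_{b+1}$. Otherwise call $t$ \emph{shallow}. We first express $\tau_b(t)$ by $O(N)$ terms of either sign, with no cancellation at shallow positions.

\begin{proposition}\label{prop:signed}
There are at most $2^{20}N$ pairs of real functions $\alpha_j(b,t)$, $\beta_j(\sigma)$ such that, for all $1\le b\le R-2$, all $t\in\Z_N$, and all unimodal $\sigma$,
\[
\tau_b(t)=\sum_j\alpha_j(b,t)\beta_j(\sigma),\qquad\sum_j|\alpha_j(b,t)\beta_j(\sigma)|\le2E^2N .
\]
If $t$ is shallow for $(b,\sigma)$, then at most one term of the sum is nonzero.
\end{proposition}
\begin{proof}
\emph{Step 1: bad residues.} Split $[D]$ into consecutive \emph{segments} of length $G$. Given $\sigma$, call a segment and its residues \emph{bad} if the segment contains the residue of a position within distance $G$ of an endpoint of one of $I_1,\dots,I_{R-1}$. There are at most $6R$ bad segments.

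The indices of the bad segments form fewer than $18R^2$ pairs, and the difference of each pair has fewer than $\log N$ prime factors. Put $Q=18R^2\log N$. Then one of the first $Q$ primes, say $p=p(\sigma)$, divides none of the differences. Consequently the bad residues are distinct modulo $pG$. Define
\[
\sigma'(aD+u)=\begin{cases}\sigma(aD+u'),&\text{if }u\equiv u'\pmod{pG}\text{ for a bad residue }u',\\0,&\text{otherwise,}\end{cases}
\qquad\sigma''=\sigma-\sigma'.
\]
Then $0\le\sigma'\le N$ and $|\sigma''|\le N$, and $\sigma''$ vanishes at all positions with a bad residue.

\emph{Step 2: shallow positions.} A position that is shallow for $(b,\sigma)$ lies in $I_{b+1}\setminus I_b$ or within distance $G$ of an endpoint of $I_b$ or $I_{b+1}$. In particular,
\begin{equation}\label{eq:shallow}
t=aD+u\text{ is shallow}\quad\Longrightarrow\quad t=\iota_b(u)\text{ or }u\text{ is bad}.
\end{equation}
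Let $t_0$ be the first element of $I_b$, and let $a_0$ be its block. Every shallow position is within distance $2D$ of $t_0$ or of $t_0+bD$. Its block therefore belongs to
\[
\mathcal A_b=\{a_0,a_0+b\}+\{-2,\dots,2\}\subset\Z_R .
\]
Differences of elements of $\mathcal A_b$ lie in $\{0,\pm b\}+\{-4,\dots,4\}$, a set that does not depend on $\sigma$. Joining distinct elements of $\Z_R$ whose difference lies in this set gives a graph of degree at most $26$. Fix a proper coloring $\kappa_b:\Z_R\to[27]$ of it. Then $\kappa_b$ is injective on $\mathcal A_b$ for every $\sigma$.

For $t=aD+u$, let $a^*$ be the element of $\mathcal A_b$ with color $\kappa_b(a)$, or $0$ if there is none, and put $t^*=a^*D+u$. If $t$ is shallow, then $t^*=t$.

\emph{Step 3: the terms.} We write
\begin{equation}\label{eq:three}
\tau_b(t)=\big[\sigma'(t^*)-\sigma'(\iota_b(u))\big]+\big[\sigma'(t)-\sigma'(t^*)\big]+\big[\sigma''(t)-\sigma''(\iota_b(u))\big].
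\end{equation}

For fixed $\sigma$, the first bracket depends only on $(b,\kappa_b(a),u)$. We use one term for each of the $27N$ values of this triple: $\alpha_j$ is the indicator of that value, and $\beta_j$ is the bracket. At most one of these terms is nonzero, and its absolute value is at most $N$.

For fixed $\sigma$, the second bracket depends only on $(b,a,u\bmod p(\sigma)G)$. For each of the first $Q$ primes $p$, we use one term for each value of $(b,a,u\bmod pG)$ in the same way, with $\beta_j(\sigma)=0$ unless $p=p(\sigma)$. These primes are at most $Q^2$, so the number of terms is at most
\[
R^2Q^3G\le2\cdot18^3\,N^{1/80+0.9}\log^3N\le N .
\]
Again at most one term is nonzero, with absolute value at most $N$. If $t$ is shallow, all these terms vanish.

For the third bracket, split $[D]$ into consecutive \emph{packets} of length $E$. Each packet $P$ lies in one segment. If that segment is bad, the bracket vanishes for $u\in P$, and we put $\beta^P=0\in\R^{\mathcal S}$. Otherwise, none of the intervals $aD+P$ contains an endpoint of $I_1,\dots,I_{R-1}$, so each lies in a single set $I_{b+1}\setminus I_b$. Hence there is a permutation $h$ of $[R]$ with
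\[
\iota_b(u)=h(b)D+u\qquad\text{for all }b\in[R],\ u\in P .
\]
Let $\beta^P$ be the vector given by Proposition~\ref{prop:switch} for this $h$ and $\lambda_a=\sigma''|_{aD+P}$. By part (i), the third bracket equals
\[
\sum_P\sum_{s\in\mathcal S}\big(\mathbf 1_{u\in P}\,H_{ab}(u\bmod E,s)\big)\,\beta^P(s).
\]
In each term the first factor depends only on $(b,t)$, and the second only on $\sigma$. There are $(D/E)|\mathcal S|\le2^{19}N$ terms. By part (iii), their absolute values sum to at most $E^2N$. If $t$ is shallow, then \eqref{eq:shallow} shows that $\beta^P=0$ or $a=h(b)$ for the packet $P$ containing $u$. By part (ii), all these terms then vanish.

Together, the three groups have the stated properties.
\end{proof}

Cancellation can thus occur only at deep positions. If an endpoint of $J$ is near such a position, then $\Delta(J,\sigma)$ is large enough to pay for it.

\begin{proposition}\label{prop:rec}
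If $N\ge E^{20}$ is a power of two, then $\rk S_N\le R\cdot\rk S_{N/R}+2^{22}N$.
\end{proposition}
\begin{proof}
Group the rows by $b=\lfloor|J|/D\rfloor$. The first term in \eqref{eq:split} has nonnegative rank at most $R\cdot\rk S_D$. The rows of $\Delta$ with $b\in\{0,R-1\}$ need at most $4N$ terms, by the definition of $\Delta$. It remains to treat the rows with $1\le b\le R-2$. For these, both $J$ and its complement have at least $D$ elements.

Split $\Z_N$ into consecutive \emph{cells} of length $F$. Let $C_1$ and $C_2$ be the cells containing the first and last elements of $J$. They are distinct, and we put $C=C_1\cup C_2$. Call $(b,C_1,C_2)$ the \emph{type} of $J$. The type determines $J\setminus C$, and there are at most $R(N/F)^2\le N$ types.

With the terms of Proposition~\ref{prop:signed}, define
\[
\Sigma_\pm(t)=\sum_j\big(\alpha_j(b,t)\beta_j(\sigma)\big)^\pm,\qquad\chi(t)=\min\{\Sigma_+(t),\Sigma_-(t)\}.
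\]
Then $\tau_b(t)^\pm=\Sigma_\pm(t)-\chi(t)$ and $0\le\chi(t)\le E^2N$. Moreover, $\chi(t)=0$ for shallow $t$. It follows that
\begin{equation}\label{eq:delta}
\Delta(J,\sigma)=\sum_{t\in C\cap J}\Sigma_+(t)+\sum_{t\in C\setminus J}\Sigma_-(t)+\Lambda(J,\sigma),
\end{equation}
where
\begin{equation}\label{eq:Lambda}
\Lambda(J,\sigma)=\sum_{t\in J\setminus C}\tau_b(t)^++\sum_{t\notin J\cup C}\tau_b(t)^--\sum_{t\in C}\chi(t).
\end{equation}
We have $(\alpha\beta)^+=\alpha^+\beta^++\alpha^-\beta^-$ and $(\alpha\beta)^-=\alpha^+\beta^-+\alpha^-\beta^+$. So the first two sums in \eqref{eq:delta} form a combination of the numbers $\beta_j(\sigma)^\pm$, with nonnegative coefficients that depend only on $J$. They contribute at most $2^{21}N$ to the nonnegative rank. The matrix $\Lambda$ depends on $J$ only through its type. It therefore contributes at most $N$, once we show that $\Lambda\ge0$.

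If every position of $C$ is shallow, the last sum in \eqref{eq:Lambda} vanishes and $\Lambda\ge0$. Otherwise, one of the two cells contains a deep position $t$. Consider the run of $G-F$ positions just before this cell and the run of $G-F$ positions just after it. Both runs are within distance $G$ of $t$. Since $D\ge4G$, one run lies in $J\setminus C$ and the other lies outside $J\cup C$.

As $t$ is deep, either both runs lie in $I_b$ or both lie outside $I_{b+1}$. In the first case we use the run outside $J$, and in the second case the run inside $J$. Because $\sigma$ is injective, the lower bounds \eqref{eq:sign} on this run are $G-F$ distinct positive integers. Hence
\[
\Lambda(J,\sigma)\ge\tfrac12(G-F)^2-2F\cdot E^2N\ge\tfrac18N^{1.8}-4N^{1.7}>0 .
\]
In total, $\rk\Delta\le(2^{21}+5)N\le2^{22}N$.
\end{proof}

\subsection{The size of the model}
Iterating Proposition~\ref{prop:rec} gives the required factorization.

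\begin{corollary}\label{cor:rank}
For powers of two $N\ge2$, we have $\rk S_N=O(N\sqrt{\log N})$.
\end{corollary}
\begin{proof}
Put $\varrho(\ell)=2^{-\ell}\rk S_{2^\ell}$ and $r=\lfloor\sqrt{\ell/20}\rfloor-16$. There is an absolute constant $\ell_0$ such that $r\ge\sqrt\ell/5\ge1$ for all $\ell>\ell_0$. For this $r$ we have $E^{20}\le2^\ell$, so Proposition~\ref{prop:rec} gives $\varrho(\ell)\le\varrho(\ell-r)+2^{22}$. Each such step lowers $\sqrt\ell$ by at least $r/(2\sqrt\ell)\ge1/10$. After at most $10\sqrt\ell$ steps we reach a value at most $\ell_0$, where $\varrho$ is bounded.
\end{proof}

Together with the results of Section~\ref{sec:kw}, this yields the main theorem.

\begin{theorem}\label{thm}
For the squared Euclidean cost on the uniform grid $[n_1]\times\dots\times[n_d]$, with all $n_l\ge2$ and $M$ bins, there is an exact LP model of the form \eqref{eq:lp}, with real coefficients, of size
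\[
O\Big(M\sum_{l=1}^d\sqrt{\log n_l}\Big).
\]
The implied constant is absolute. In particular, for $d=2$ there is an exact LP model with $O(M\sqrt{\log M})$ variables, while every exact flow model has at least $\frac18(M-1)\log(M-1)$ arcs.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:lift} with the powers of two $N_l$ satisfying $2n_l\le N_l<4n_l$, and use Corollary~\ref{cor:rank}. The last statement is Proposition~\ref{prop:flow}.
\end{proof}

\begin{remark}
The model also gives an optimal plan. For $d=2$, an optimal solution contains a minimizer $\rho^1$ of \eqref{eq:axes}. The north-west corner plans along the grid lines then form an optimal flow of the reduced model, and \cite[Algorithm 1]{hot} converts this flow into an optimal plan.
\end{remark}

\begin{remark}
Zhang et al.\ \cite{hot} name higher dimensions and barycenters as directions for further work. Since $\nu$ enters \eqref{eq:lp} affinely, it can be made a variable. For fixed $d$, the barycenter of $T$ histograms with nonnegative weights, restricted to the same grid, is therefore the solution of an LP with $O(TM\sqrt{\log M})$ variables.
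\end{remark}

\begin{remark}
Theorem~\ref{thm} counts nonnegative variables, or equivalently inequalities, as is usual for extended formulations \cite{yann,goemans,fp}. It does not bound the number of nonzero coefficients, and its constants are very large. It does not by itself improve the running time or memory use of HOT.
\end{remark}

\section{Conclusion}\label{sec:end}
We showed that quadratic OT on a uniform planar grid with $M$ bins has an exact LP model with $O(M\sqrt{\log M})$ variables, compared with $2M^{1.5}$ for the model used by HOT on a square grid. No flow network can match this size, even with capacities. The construction also separates merging from sorting: the slack matrix of the permutahedron has nonnegative rank $\Theta(N\log N)$ \cite{goemans}, matching comparator networks, whereas its submatrix $S_N$ for merging falls below the comparator bound. For general LP models we have only the lower bound $M-1$. It remains open whether the squared Euclidean cost, like the $L_1$ cost, admits a model of linear size, and whether $o(M\log M)$ nonzero coefficients are possible.

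\appendix[Proof of Proposition~\ref{prop:random}]
(a) Choose $4R$ words of $[k]^k$ independently and uniformly. For two of them, the expectation of $4^{\ag}$ is $(1+3/k)^k\le\exp(3)<81/4$. So, for some outcome, the $4R$ sums $\sum_{v'\ne v}4^{\ag(v,v')}$ have average at most $81R$. At least $2R$ of these sums are at most $162R$. Keep $2R$ such words and discard the rest.

(b) Choose the orthogonal matrix from the Haar distribution. We use the following bound of Dasgupta and Gupta \cite[Lemma 2.2]{dg}. If $X$ is the squared length of the projection of a fixed unit vector of $\R^n$ onto a uniformly random subspace of dimension $j<n$, then for $0<\vartheta<1$,
\[
\Pr[X\le\vartheta j/n]\le\exp\big(\tfrac j2(1-\vartheta+\ln\vartheta)\big).
\]
With $n=4E$, $j=E$, and $\vartheta=9/16$, it gives $\Pr[\|O_i^\top y\|\le3/8]\le\exp(-E/15)$ for each unit vector $y$ and each $i$.

By comparison of volumes, the unit sphere of a subspace of dimension at most $E/100$ has a $\frac18$-net with at most $17^{E/100}\le\exp(E/30)$ points. Take a union bound over $i=1,2$, the subspaces, and their net points. With positive probability, $\|O_i^\top y\|>3/8$ holds at all net points. Since $\|O_i\|=1$, we then have $\|O_i^\top y\|\ge1/4$ for every unit vector $y$ in any of the subspaces. \hfill$\square$

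\end{document}
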